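# Exact Off-Policy Preference Optimization without Next-Action Sampling via Normalized Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-step preference optimization, the implicit reward of a convex regularizer contains an expectation over actions that the data do not record. Reverse KL is the only separable regularizer for which this inner term is constant. We show that the inner term can instead be certified on the logged action by a second normalized distribution, which we call a *head*. For every smooth $f$-divergence, this gives a loss whose only local minimizer, over unrestricted models, contains the optimal policy. The result holds for finite-horizon problems in which the optimal and logging policies have full support. It uses no sampling and no knowledge of the logging policy, and it covers random transitions when a transition model is fitted jointly. Under realizability, coverage, curvature and boundedness assumptions, the suboptimality for a finite model class is $O(1/n)$, with no explicit dependence on the horizon.

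We then determine how many heads a regularizer requires, among losses that read likelihood ratios and have a minimizer independent of the logging distribution. For an analytic, jointly convex divergence with data processing and interior optimal policies, separable or not, the answer is one plus the curvature rank of the soft value in the reference policy. Every value from one to infinity occurs. Without joint convexity, the one-head regularizers form an infinite non-separable family, dual to shortfall risk measures.

## 1 Introduction

What does it cost to replace reverse KL in off-policy preference optimization? Direct Preference Optimization (DPO) (Rafailov et al., 2023) reads only the likelihood ratios of logged actions. With deterministic transitions, its population solution is the regularized optimal policy, whichever policy collected the data.

Anonymous (2027) showed why this is hard to reproduce with other regularizers. Their multi-step implicit rewards contain an *inner term*, an expectation over next actions, and among separable regularizers only reverse KL makes it constant. That work proposes a correction that lowers the variance of a one-sample estimate near the reference policy. It asks whether a non-separable regularizer such as the Rényi divergence can be handled, and conjectures that no non-separable divergence has a constant inner term.

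Our starting point is that a generative model supplies one exact expectation for free, because its probabilities sum to one. DPO uses this identity to remove the partition function. A second model supplies a second identity, which can be used to remove the inner term. This suggests measuring the cost of a regularizer by the number of normalized heads it needs.

Our contributions are as follows.

1. **Exact training from logged actions.** Two heads and one scalar per state suffice for every smooth $f$-divergence, provided that the optimal and logging policies have full support. The population loss has no spurious local minima over unrestricted models (Theorem 1). Under realizability, coverage, curvature and boundedness assumptions, its empirical minimizer attains a $1/n$ rate (Theorem 2).
2. **A formula for the number of heads.** In the model of Definitions 1 and 2, an analytic divergence with data processing and interior optima needs between $1+r/2$ and $1+r$ heads, where $r$ is a curvature rank. For jointly convex divergences it needs exactly $1+r$ (Theorem 3). The lower bound allows arbitrary reward models and critics.
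3. **The one-head regularizers.** In the same class, one head suffices precisely for the duals of shortfall risk measures. These include counterexamples to the conjecture above. Up to scale, reverse KL is the only one that is jointly convex, and the only one whose head can be the policy itself (Theorem 4).

**Table 1: Heads needed for exact off-policy training.** Here $u=\pi/\pi_{\rm ref}$, $Z_\alpha=\mathbb E_{\pi_{\rm ref}}[u^\alpha]$, and all orders lie in $(0,1)$.

| Regularizer | Curvature rank | Heads |
|---|---|---|
| Reverse KL | 0 | 1 |
| $\frac{\alpha}{1-\alpha}(1-Z_\alpha^{1/\alpha})$ | 0 | 1 |
| Smooth $f$-divergence not proportional to reverse KL | 1 | 2 |
| Rényi, $\frac1{\alpha-1}\log Z_\alpha$ | 1 | 2 |
| $\mathrm{KL}+\frac12\sum_{j=1}^d(1-Z_{\alpha_j})^2$, with distinct $\alpha_j$ | $d$ | $d+1$ |
| $\mathrm{KL}+\frac12\int_{1/3}^{2/3}(1-Z_\alpha)^2\,d\alpha$ | $\infty$ | $\infty$ |

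When an action is a single token and all logits are available, the inner term can simply be summed. The results matter most when an action is an utterance, a reasoning step or a tool call. An autoregressive model is then still normalized, although the sum over actions is intractable.

## 2 Notation and Background

**Notation.** We unroll a finite-horizon MDP into a finite forest of histories. Roots are prompts, drawn from a fixed full-support distribution. A leaf $y$ is a trajectory with reward $R(y)$, and $sa$ is the child of node $s$ along edge $a$. At a *decision node* the policy chooses the edge, and $p_s=\pi_{\rm ref}(\cdot|s)$. At a *chance node* the environment chooses it from an unknown law $P(\cdot|s)$. Both $p_s$ and $P(\cdot|s)$ lie in the open simplex $\Delta^\circ$. Two trajectories with the same prompt are compared by the Bradley–Terry rule $\mathbb P(y\succ y')=\sigma(R(y)-R(y'))$.

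**Regularizers.** A regularizer gives a function $\Omega(\pi;p)$ on $\Delta^\circ\times\Delta^\circ$ for each finite action set. The regularization weight is absorbed into $\Omega$. We always assume the following.

- (R1) $\Omega(p;p)=0\le\Omega(\pi;p)$, and $\Omega$ is $C^2$ with a positive definite Hessian in $\pi$ along the simplex.
- (R2) *Data processing:* $\Omega(\pi\Gamma;p\Gamma)\le\Omega(\pi;p)$ for every Markov kernel $\Gamma$ such that $p\Gamma$ has full support.

Separability is not assumed. A *smooth $f$-divergence* is $D_f=\mathbb E_p[f(\pi/p)]$ with $f\in C^2(0,\infty)$, $f''>0$ and $f(1)=0$.

The *soft value* of a vector $x$ of action values is

$$W(p,x)=\sup_{\pi\in\Delta^\circ}\ \langle\pi,x\rangle-\Omega(\pi;p).$$

We call $(p,x)$ *interior* if the supremum is attained. By the implicit function theorem, interior pairs form an open set on which $W$ is $C^2$. We call $\Omega$ *regular* if it is real analytic and every pair is interior. In that case $W$ and its maximizer are analytic.

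**Objective and optimal policy.** The objective is $J(\pi)=\mathbb E_\pi[R(y)-\sum_s\Omega(\pi(\cdot|s);p_s)]$, with the sum over the decision nodes of $y$. The optimal value $V^*$ equals $R$ at leaves, $W(p_s,V^*(s\,\cdot))$ at decision nodes, and $\mathbb E_PV^*(sa)$ at chance nodes. Put $A^*(s,a)=V^*(sa)-V^*(s)$.

An *instance* is such a problem in which the optimal policy $\pi^*$ has full support. This is automatic for regular $\Omega$, and for smooth $f$ with $f'(0^+)=-\infty$.

**The inner term.** Suppressing $p$, define

$$I(\pi)=\langle\pi,\nabla\Omega(\pi)\rangle-\Omega(\pi),\qquad A^\pi_a=[\nabla\Omega(\pi)]_a-I(\pi).$$

For every $\pi'$,

$$\langle\pi',A^\pi\rangle-\Omega(\pi')=-\mathrm{Breg}_\Omega(\pi',\pi),\tag{1}$$

where $\mathrm{Breg}_\Omega$ is the Bregman divergence of $\Omega$. Hence $W(p,A^\pi)=0$ with maximizer $\pi$, and $A^*=A^{\pi^*}$ at decision nodes. For an $f$-divergence,

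$$I(\pi)=\mathbb E_p[h(u)],\qquad u=\pi/p,\qquad h(u)=uf'(u)-f(u).$$

## 3 Exact Off-Policy Preference Optimization

We construct the two-head loss (Sec. 3.1) and analyze its statistical error (Sec. 3.2). We then count the heads that a general regularizer needs (Sec. 3.3) and classify the one-head case (Sec. 3.4). Proofs of the theorems are in Appendix B.

### 3.1 Two heads suffice for smooth $f$-divergences

All our constructions use the following standard path-consistency argument.

**Lemma 1 (Verification).** *A real function $b$ on edges equals $A^*$ if and only if three conditions hold: $W(p_s,b(s,\cdot))=0$ at decision nodes; $\mathbb E_Pb(s,\cdot)=0$ at chance nodes; and $R(y)-\sum_{(s,a)\in y}b(s,a)$ depends only on the prompt.*

*Proof.* Since $W(p,x+t\mathbf 1)=W(p,x)+t$, the function $A^*$ satisfies the conditions. Conversely, let $U(s)$ be the prompt's constant plus the sum of $b$ along the path to $s$. Then $U$ satisfies the recursion defining $V^*$, so $U=V^*$. ∎

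A scalar critic $c(s)$ for the inner term gives the candidate $b=f'(u)-c(s)$. Preferences alone cannot validate this critic, because its errors can be offset by errors in the policy at earlier steps. We validate it with a second head.

Fix $K>0$. At a decision node, a model $\theta$ outputs distributions $\pi,q\in\Delta^\circ$ and a number $c(s)$. With $u=\pi/p_s$ and $v=q/p_s$, set

$$b_\theta(s,a)=f'(u_a)-c(s),\qquad e_\theta(s,a)=h(u_a)-K(v_a-1)-c(s).\tag{2}$$

Because $q$ is normalized,

$$\mathbb E_{p_s}[e_\theta(s,\cdot)]=I(\pi)-c(s).\tag{3}$$

Thus a residual that vanishes on every action certifies the critic. It can be driven to zero under any logging policy with full support.

At a chance node, the model outputs distributions $\widehat P,q\in\Delta^\circ$, and we set $b_\theta=K(q/\widehat P-1)$. Let $R_\theta(y)$ be the sum of $b_\theta$ along $y$, and let $\mathcal E_\theta(y)$ be the sum of $|e_\theta|$ over its decision edges. The loss is

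$$\mathcal L_\theta=-\log\sigma\big(R_\theta(y_w)-R_\theta(y_l)\big)+\sum_{y\in(y_w,y_l)}\Big[\mathcal E_\theta(y)-\sum_{\text{chance }(s,a)\in y}\log\widehat P(a|s)\Big].\tag{4}$$

Every term is evaluated on logged edges. With deterministic transitions, the chance terms are absent.

**Theorem 1 (Exactness).** *Let $\Omega$ be a smooth $f$-divergence, and consider an instance with $R\in[0,R_{\max}]$ and $K>R_{\max}$. Suppose that both trajectories are drawn independently, given the prompt, from a full-support logging policy $\mu$. Over all models, $\mathbb E\mathcal L_\theta$ has exactly one local minimizer $\theta^*$, and it is global. It does not depend on $\mu$, and satisfies*

$$\pi=\pi^*,\qquad\widehat P=P,\qquad h(u_a)-K(v_a-1)=c(s)=I(\pi^*(\cdot|s))\quad\text{on every decision edge}.$$

At the solution, a single logged action therefore gives the inner term with zero bias and zero variance, however far $\pi^*$ is from the reference.

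### 3.2 A fast rate with no explicit horizon dependence

Let $\widehat\theta$ minimize the empirical average of Eq. 4 over a finite class $\Theta\ni\theta^*$, using $n$ independent comparisons. Write $S_\theta(y)$ for the sum of $A^{\pi_\theta}$ over the decision edges of $y$, and $M_\theta(y)$ for the sum of $b_\theta$ over its chance edges. Assume the following, with $\kappa>0$ and $B,C,\Lambda\ge1$.

- (F1) *Curvature:* $uf''(u)\ge\kappa$ on an interval containing all ratios $\pi_\theta/\pi_{\rm ref}$ for $\theta\in\Theta$.
- (F2) *Coverage:* $\mu\ge\pi_{\rm ref}/B$, and the product of $\pi_\theta/\mu$ along any trajectory is at most $C$ for all $\theta\in\Theta$.
- (F3) *Boundedness:* $|R|,|S_\theta|,|M_\theta|,|e_\theta|\le\Lambda$ for all $\theta\in\Theta$.

**Theorem 2 (Finite samples).** *In the setting of Theorem 1 and under (F1)–(F3), with probability at least $1-\delta$,*

$$J(\pi^*)-J(\pi_{\widehat\theta})\le c_0\,C\Lambda\Big(1+\frac{Be^{8\Lambda}}{\kappa}\Big)\frac{\log(|\Theta|/\delta)}{n},$$

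*where $c_0$ is an absolute constant.*

The horizon and the number of actions can enter only through the displayed quantities. Only $\theta^*$ has to be representable. The class need not contain the inner terms of its other policies.

### 3.3 The number of heads is a curvature rank

From here on, transitions are deterministic.

**Definition 1 ($k$-head method).** For $k\ge1$, a model outputs at each decision node $k$ distributions $q^1,\dots,q^k\in\Delta^\circ$. It also has free outputs $c(s)$ and $b(s,a)$, with values in arbitrary sets. The *reading* of an edge is

$$\big(q^1(a|s)/p_s(a),\dots,q^k(a|s)/p_s(a),\ c(s),\ b(s,a)\big).$$

A method consists of a real-valued loss of the readings along the winning and losing trajectories, and a decoder. The decoder maps $p_s$ and the outputs at $s$ to a policy at $s$.

**Definition 2 (Exactness).** A model is *universally optimal* if it minimizes the population loss under every distribution of logged pairs. Equivalently, it minimizes the expected loss on each pair. A method is *exact* if every instance has a universally optimal model and every such model decodes to $\pi^*$. The *head complexity* $k(\Omega)\in\{1,2,\dots,\infty\}$ is the least number of heads of an exact method.

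For an exact method, every population minimizer under a full-support pair distribution decodes to $\pi^*$. DPO is an exact one-head method. Eq. 4 is an exact two-head method once $K>0$ is made a free output, so that no reward bound is needed.

The quantity that determines $k(\Omega)$ comes from varying the *reference* policy. At an interior pair with nonconstant $x$, let $\nu=\nabla_pW(p,x)$, with its additive constant fixed by $\langle\nu,p\rangle=0$. The level set of $W(\cdot,x)$ has tangent space

$$\mathcal T=\{\xi:\langle\mathbf 1,\xi\rangle=\langle\nu,\xi\rangle=0\}.$$

**Definition 3 (Curvature rank).** $r(\Omega)$ is the supremum of the rank of $\nabla_p^2W(p,x)$ restricted to $\mathcal T$, over all action sets and all such pairs.

**Theorem 3 (Head complexity).** *Let $\Omega$ satisfy (R1) and (R2), and write $r=r(\Omega)$.*

*(i) $k(\Omega)\ge1+r/2$. If $\Omega$ is jointly convex in $(\pi,p)$, then $k(\Omega)\ge1+r$.*

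*(ii) If $\Omega$ is regular, then $k(\Omega)\le1+r$.*

*In particular, $k(\Omega)=1+r(\Omega)$ for every regular, jointly convex regularizer.*

The reason is that $k$ heads impose $k$ linear constraints on the reference policy. A method cannot notice a change of reference that preserves these constraints. The soft value must therefore be constant on an affine subspace of codimension at most $k$, which limits its curvature. Conversely, a level set of curvature rank $r$ is covered by affine subspaces of codimension at most $r+1$, and their equations can serve as heads.

The construction in (ii) does not bound the size of the free outputs. For the first four rows of Table 1, at most two scalars per state suffice.

### 3.4 The one-head regularizers

**Theorem 4 (Classification).** *Let $\Omega$ be regular.*

*(i) $k(\Omega)=1$ if and only if there are an open interval $\mathcal X\ni0$ and a smooth, convex, strictly increasing $\ell:\mathcal X\to\mathbb R$ such that, for every $(p,x)$, the entries of $x-W(p,x)\mathbf 1$ lie in $\mathcal X$ and*

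$$\mathbb E_p\big[\ell(x_a-W(p,x))\big]=0.\tag{5}$$

*In that case $\Omega(\pi;p)=\sup\{\langle\pi,A\rangle:\mathbb E_p\ell(A)=0\}$ and $\pi^*\propto\pi_{\rm ref}\,\ell'(A^*)$.*

*(ii) Suppose that $k(\Omega)=1$. If $\Omega$ is jointly convex, or if it has an exact one-head method whose decoder returns the head, then $\Omega$ is a positive multiple of reverse KL.*

Eq. 5 says that the soft value is a shortfall risk measure (Föllmer & Schied, 2002). Part (ii) identifies what distinguishes reverse KL without assuming separability: the same distribution serves as the normalization constraint and as the policy.

## 4 Examples

**Corollary 1.** *The curvature ranks and head complexities are as listed in Table 1.*

### 4.1 A non-separable analogue of DPO

Fix $\alpha\in(0,1)$, let $\gamma=(1-\alpha)/\alpha$, and take $\Omega=\beta(1-Z_\alpha^{1/\alpha})/\gamma$. The function $Z_\alpha^{1/\alpha}$ is homogeneous of degree one in $\pi$, so the inner term is the constant $-\beta/\gamma$. Differentiation gives

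$$A^\pi_a=\frac\beta\gamma\big(1-v_a^{-\gamma}\big),\qquad v=u^\alpha/Z_\alpha.\tag{6}$$

The map $\pi\mapsto q=pv$ is a bijection of $\Delta^\circ$. By Lemma 1, the following method is exact. Train $q$ with the DPO loss, replacing each log-ratio by Eq. 6, and decode with

$$\pi\propto q^{1/\alpha}\,\pi_{\rm ref}^{1-1/\alpha}.$$

At $\alpha=1/2$, the score is $\beta(1-\pi_{\rm ref}/q)$ and the policy is proportional to $q^2/\pi_{\rm ref}$.

This regularizer is not separable. Its mixed derivative along the simplex directions $\mathbf e_1-\mathbf e_2$ and $\mathbf e_3-\mathbf e_4$ is generically nonzero, while that of a separable function vanishes. It therefore disproves the conjecture in Appendix B.6 of Anonymous (2027). Theorem 4(ii) gives two corrected versions.

### 4.2 The Rényi divergence

For $\Omega=\log Z_\alpha/(\alpha-1)$, use Eq. 4 with

$$b=\frac{\alpha(v/u-1)+c}{\alpha-1},\qquad e=\alpha\log u-\log v-c.\tag{7}$$

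The residual vanishes on every action exactly when $c=\log Z_\alpha$ and $v=u^\alpha/Z_\alpha$. In that case $b=A^\pi$. Lemma 1 shows that this two-head method is exact.

### 4.3 What the canonical $\chi^2$ loss optimizes

For Pearson $\chi^2$, the per-token loss of Anonymous (2027) scores a ratio $v$ by $g(v)=\beta(v-1/v)$. This function is increasing, concave and onto $\mathbb R$. Put $\ell=g^{-1}-1$ and $\Omega(\pi;p)=\sup\{\langle\pi,A\rangle:\mathbb E_p\ell(A)\le0\}$.

The score vectors of normalized heads are exactly the solutions of $\mathbb E_p\ell(A)=0$, and every vector has a translate of this kind. For such an $A$ we have $\langle\pi,A\rangle\le\Omega(\pi;p)$, with equality exactly when $\pi\propto p\,\ell'(A)$. The proof of Lemma 1 applies unchanged. So that loss is already exact for this different regularizer, provided that the trained model is decoded by $\pi\propto\pi_{\rm ref}\,v^2/(1+v^2)$.

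## 5 Conclusion

Normalization can replace next-action sampling. One additional head gives exact off-policy training for smooth $f$-divergences and for Rényi divergences of order below one. For regular, jointly convex regularizers, the required number of heads is determined by the curvature of the soft value in the reference policy.

The results are theoretical, and we have not tested the losses on language models. The lower bound does not cover methods that read absolute reference probabilities or fit the logging policy. Without joint convexity, Theorem 3 determines the head complexity only to within a factor of two.

## A Related Work

**Preference optimization beyond KL.** Wang et al. (2024) and Pipano et al. (2026) derive direct losses for $f$-divergences in the bandit setting, where the inner term cancels. Zhao et al. (2026) prove $1/n$ rates for regularized contextual bandits. In the multi-step setting, Rafailov et al. (2024) treat KL, and Yao et al. (2026) derive on-policy gradients for token-wise $f$-divergences. Nguyen et al. (2026) handle state-dependent corrections with a learned scalar baseline or a sampled estimate. Cao et al. (2026) show that, within a family of off-policy policy-gradient objectives, consistency requires trajectory importance weights or KL regularization with an optimal baseline. The closest work is Anonymous (2027). Its correction and our term $K(v-1)$ are both control variates, but ours is learned and removes the entire error at the solution.

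**Pointwise consistency.** Lemma 1 follows path consistency learning (Nachum et al., 2017), whose Tsallis version guarantees bounded suboptimality (Chow et al., 2018). The decomposition of a return into action terms and centered chance terms is due to Pan & Schölkopf (2024). They center the action terms by summing over actions, and the chance terms approximately through a latent model. Reading a normalizing constant from one point of a normalized density goes back at least to Besag (1989), and also underlies trajectory balance (Malkin et al., 2022).

**Risk measures and elicitation.** Lacker (2015) develops the duality between data-processing divergences and law-invariant risk measures, including the divergences induced by shortfall risk. The characterization of shortfall risk by convex level sets is due to Weber (2006) and Delbaen et al. (2016). Appendix B.5 proves the smooth finite version that we need; the new content of Theorem 4 is its equivalence with exact off-policy training. Affine subspaces inside level sets give lower bounds on elicitation complexity (Frongillo & Kash, 2021; Finocchiaro et al., 2021). That theory counts report coordinates when samples come from the target distribution. Here samples come from an arbitrary distribution, unnormalized outputs are free, and we count normalization constraints.

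## B Proofs for Secs. 3 and 4

### B.1 Proof of Theorem 1

**Step 1: A convex function of the outputs.** The population loss equals $\Phi(R_\theta,e_\theta,\widehat P)$, where $\Phi$ is convex in the vector of leaf rewards, the vector of residuals and the transition probabilities. Every pair and every edge has positive probability. Hence $\Phi$ is minimized exactly when $R_\theta-R$ depends only on the prompt, $e_\theta=0$ and $\widehat P=P$.

**Step 2: The minimum is attained.** Take $\pi=\pi^*$, $c=I(\pi^*)$ and $\widehat P=P$. Set $v=1+(h(u)-c)/K$ at decision nodes, and $q/P=1+A^*/K$ at chance nodes. These heads sum to one.

For positivity, note that $V^*\in[0,R_{\max}]$, because $\langle p,x\rangle\le W(p,x)\le\max x$. This settles the chance nodes. At decision nodes, convexity of $f$ gives $h(w)-h(u_a)\le w(f'(w)-f'(u_a))$ for all $w>0$. Averaging under $p_s$ gives

$$c-h(u_a)\le\mathbb E_{a'\sim\pi^*}[V^*(sa')-V^*(sa)]\le R_{\max}<K.$$

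So this is a valid model. It has $e=0$ and $b=A^*$, and therefore minimizes $\Phi$.

**Step 3: Uniqueness.** At any global minimizer, Eq. 3 gives $c=I(\pi)$, so $b=A^\pi$ at decision nodes. At chance nodes, $\widehat P=P$ gives $\mathbb E_Pb=0$. Eq. 1 and Lemma 1 yield $b=A^*$ and $\pi=\pi^*$. These determine $c$ and $q$.

**Step 4: Local minima.** Fix a model $\theta$, and let $(R',e',P')$ be close to $(R_\theta,e_\theta,\widehat P)$. We build a nearby model by backward induction, starting from $U=R'$ at the leaves.

At a decision node, solve $f'(u_a)=U(sa)-\lambda$ together with $\mathbb E_{p_s}u=1$. Then set

$$c=\mathbb E_{p_s}[h(u)-e'],\qquad v=1+\frac{h(u)-c-e'}K,\qquad U(s)=\lambda+c.$$

At a chance node, set $U(s)=\mathbb E_{P'}U(sa)$ and $q=P'\,(1+(U(sa)-U(s))/K)$.

With no perturbation this returns $\theta$. Since $f''>0$, the implicit function theorem shows that the construction is well defined and continuous nearby, so the heads remain positive. The new model has residuals $e'$, transitions $P'$, and rewards $R'$ up to a constant per prompt.

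A local minimizer in $\theta$ therefore gives a local minimizer of the convex function $\Phi$, and so is global. ∎

### B.2 Proof of Theorem 2

Put $\varepsilon=\log(|\Theta|/\delta)/n$ and $H^2(g,g')=\sum(\sqrt g-\sqrt{g'})^2$. For a function $F$ on leaves, write $\Delta F=F(y)-F(y')$.

**Step 1: Likelihood bound.** We use the exponential-moment argument of Zhang (2006). Let $g_\theta$ be the law of a labeled pair under $(\mu,\widehat P_\theta,R_\theta)$, so that $g_*=g_{\theta^*}$ is the true law. Then

$$a_\theta:=\mathbb E\,e^{-(\mathcal L_\theta-\mathcal L_{\theta^*})/2}=\sum\sqrt{g_*g_\theta}\;e^{-(\mathcal E_\theta(y)+\mathcal E_\theta(y'))/2}.$$

By Markov's inequality and a union bound, with probability at least $1-\delta$ the product of the $n$ observed exponentials is at most $a_\theta^n|\Theta|/\delta$ for every $\theta$. At $\widehat\theta$ this product is at least one. Hence $a_{\widehat\theta}\ge1-\varepsilon$. We work on this event and drop the subscript $\widehat\theta$.

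It follows that $H^2(g_*,g)\le2\varepsilon$ and $\sum\sqrt{g_*g}\,(1-e^{-\mathcal E(y)/2})\le\varepsilon$. We also have $g_*\le2\sqrt{g_*g}+(\sqrt{g_*}-\sqrt g)^2$ and $\min(1,t)\le3(1-e^{-t/2})$ for $t\ge0$. Therefore

$$\mathbb E_\mu\min(1,\mathcal E)\le12\varepsilon.\tag{8}$$

Let $\eta$ be the Hellinger distance between the trajectory laws under $(\mu,P)$ and $(\mu,\widehat P)$. Marginalization gives $\eta^2\le2\varepsilon$.

Replace the pair marginal of $g$ by that of $g_*$, keeping its label probabilities. This moves $g$ by at most $H(g_*,g)$, so the resulting law is within $2H(g_*,g)$ of $g_*$. Since total variation is at most $H$,

$$\mathbb E_\mu\big(\sigma(\Delta R)-\sigma(\Delta R_{\widehat\theta})\big)^2\le8\varepsilon.\tag{9}$$

**Step 2: Accumulated critic error.** Let $G(y)$ be the sum of $|I-c|$ over the decision nodes of $y$. By Eq. 3 and (F2), each summand is at most $B\,\mathbb E_{\mu(\cdot|s)}|e(s,\cdot)|$.

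Let $\tau$ be the first step at which the running sum of $|e|$ reaches one, or the last step if it never does. Then $\min(1,G)\le\sum_{t\le\tau}|I_t-c_t|+\mathbf 1\{\mathcal E\ge1\}$. The event $\{t\le\tau\}$ is determined before action $t$ is drawn, and $\sum_{t\le\tau}|e_t|\le(1+\Lambda)\min(1,\mathcal E)$. Hence Eq. 8 gives

$$\mathbb E_\mu\min(1,G)\le\big(B(1+\Lambda)+1\big)\,12\varepsilon\le36B\Lambda\varepsilon.\tag{10}$$

**Step 3: Reward error.** Let $\widetilde R=S+M$ and $D=R-\widetilde R$. Since $|\widetilde R-R_{\widehat\theta}|\le G$, Eqs. 9 and 10 give

$$\mathbb E_\mu\big(\sigma(\Delta R)-\sigma(\Delta\widetilde R)\big)^2\le16\varepsilon+4\,\mathbb E_\mu\min(1,G)\le160B\Lambda\varepsilon.$$

Both margins lie in $[-4\Lambda,4\Lambda]$, where $\sigma'\ge e^{-4\Lambda}/4$. Thus

$$\varsigma^2:=\mathbb E\,\mathrm{Var}_\mu(D\mid\text{prompt})\le1280B\Lambda e^{8\Lambda}\varepsilon.$$

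**Step 4: Policy error.** Let $d$ be the Hellinger distance between the true trajectory laws of $\pi^*$ and $\pi=\pi_{\widehat\theta}$. By (F1), $\mathrm{Breg}_\Omega(\pi^*,\pi)\ge\kappa\,\mathrm{KL}(\pi^*\|\pi)$ at every decision node. Summing Eq. 1 along trajectories, and using the chain rule together with $\mathrm{KL}\ge H^2$, we get

$$J(\pi^*)-J(\pi)\le(\mathbb E_{\pi^*}-\mathbb E_\pi)[D+M]-\kappa d^2.$$

Center $D$ within each prompt. Cauchy–Schwarz and (F2) bound its contribution by $2\sqrt C\varsigma d$.

For $M$, let $w_*(y)$ and $w(y)$ be the products of the two policies' action probabilities. Let $t(y)$ and $\hat t(y)$ be the products of the prompt and chance probabilities under $P$ and $\widehat P$. Under $\widehat P$, the sum $M$ has mean zero for every policy. Its contribution is therefore

$$\begin{aligned}\sum_y(w_*-w)(t-\hat t)M&\le\Lambda\,\big\|(\sqrt{w_*}-\sqrt w)(\sqrt t+\sqrt{\hat t})\big\|_2\,\big\|(\sqrt{w_*}+\sqrt w)(\sqrt t-\sqrt{\hat t})\big\|_2\\&\le\Lambda(2d+\sqrt C\eta)\,2\sqrt C\eta.\end{aligned}$$

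Maximizing over $d$ gives $J(\pi^*)-J(\pi)\le C(\varsigma+2\Lambda\eta)^2/\kappa+2\Lambda C\eta^2$. The bounds on $\varsigma$ and $\eta$ complete the proof. ∎

### B.3 Proof of Theorem 3(i)

**Lemma 2.** *(a) $W(p,x)$ depends only on the law of $x_a$ under $a\sim p$.*

*(b) At an interior pair with maximizer $\pi=pu$, we have $\nu_i-\nu_j\ge u_j(x_i-x_j)$ for all $i,j$. In particular, $\nu$ is nonconstant when $x$ is.*

*(c) For regular $\Omega$, $W$ is strictly increasing under first-order stochastic dominance.*

*Proof.* (a) Merging actions with equal values is a Markov kernel, and so is splitting them again in proportion to $p$. Both preserve $\langle\pi,x\rangle$, and neither increases $\Omega$. This also shows that a maximizer splits proportionally.

(b) Split off a piece of action $j$ with reference mass $t$, keeping its ratio $u_j$, and change its value to $x_i$. By (a) and (R2),

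$$W(p+t(\mathbf e_i-\mathbf e_j),x)\ge W(p,x)+tu_j(x_i-x_j).$$

Let $t\downarrow0$.

(c) Couple the two laws on one action set, with $x\le x'$ and $x\ne x'$. The maximizer for $x$ has full support, so it earns strictly more under $x'$. ∎

By (a), $W$ is defined on finitely supported laws, and hence also for $p$ on the boundary of the simplex.

**Lemma 3.** *Suppose that an exact $k$-head method exists, and let $(p,x)$ be interior. There are vectors $\bar v^1,\dots,\bar v^k$ such that $W(p+\xi,x)=W(p,x)$ for all sufficiently small $\xi\perp\mathbf 1,\bar v^1,\dots,\bar v^k$.*

*Proof.* **Step 1: A replicated instance.** For $N\ge4$, take a root with $N$ actions of equal reference probability. Each leads to a node with $N$ copies of every action $i$. A copy has reference probability $p_i/N$ and terminal reward $x_i$. The optimal root policy is uniform. Let $\theta_N$ be universally optimal.

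The *type* of a pair records its two indices $i,i'$ and the number of edges that the trajectories share. For a given type, let $m(T)$ be the infimum of the expected loss over readings whose ratios are at most $T$ and which agree on shared nodes and edges. Let $m(\infty)$ be the infimum with no bound. These quantities depend on neither $N$ nor $p$.

**Step 2: For large $N$, the model attains $m(\infty)$.** Every reference probability is at most $1/N$, and a pair uses at most two actions at a node. Thus any such readings with ratios at most $N/3$ can be completed to a model. Consequently, $\theta_N$ has expected loss at most $m(N/3)$ on every pair.

Put $T_0=2k/\min_ip_i$. The sum of the $k$ ratios averages $k$ over the root actions. It averages at most $k/p_i$ over the copies of $i$ at a second-level node. By Markov's inequality, at least two actions in each of these groups have all ratios at most $T_0$. So each type contains a pair on which all ratios of $\theta_N$ are at most $T_0$.

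This proves $m(T_0)\le m(N/3)$ for every $N\ge4$, and hence $m(T_0)=m(\infty)$. Fix $N\ge\max(4,3T_0)$. Then $\theta_N$ attains $m(\infty)$ on every pair.

**Step 3: Change the reference.** Choose one second-level node. Let $\bar v^j_i$ be the average ratio of head $j$ over the copies of $i$ there. Replace $p$ by $p+\xi$ at this node, and keep all ratios and free outputs. The orthogonality conditions keep the heads normalized. For small $\xi$, the new problem is an instance, since interior pairs form an open set.

All readings are unchanged, so the model still attains $m(\infty)$ on every pair and is universally optimal. Its root outputs are unchanged, so it still decodes to the uniform root policy. By exactness, this policy is still optimal. The first-order condition at $\pi=\pi_{\rm ref}$ forces all root actions to have equal value, which gives $W(p+\xi,x)=W(p,x)$. ∎

Now take $x$ nonconstant. The directions in Lemma 3 form a subspace of codimension at most $k$ among the sum-zero vectors. This subspace lies in $\mathcal T$, which has codimension one by Lemma 2(b).

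The Hessian form therefore vanishes identically on a subspace of codimension at most $k-1$ in $\mathcal T$. In an adapted basis, its nonzero entries lie in $k-1$ rows and $k-1$ columns, so its rank is at most $2(k-1)$.

If $\Omega$ is jointly convex, then $W$ is concave in $p$. The null vectors of a semidefinite form lie in its kernel, so the rank is at most $k-1$. ∎

### B.4 Proof of Theorem 3(ii)

Assume that $\Omega$ is regular and $r<\infty$.

**Lemma 4.** *For every $p\in\Delta^\circ$ and nonconstant $x\in\mathbb R^m$, there is a subspace $\mathcal N\perp p$ of dimension at most $r+1$ such that $W(p',x)=W(p,x)$ for every probability vector $p'\perp\mathcal N$, including those with zero entries.*

*Proof.* **Step 1: An affine subspace in the level set.** This step is the classical argument for the fibers of a Gauss map (Chern & Lashof, 1957; Hartman & Nirenberg, 1959).

Let $\Sigma$ be the connected component through $p$ of the level set in $\Delta^\circ$. It is an analytic manifold of dimension $m-2$. Consider the map $\mathbf n=\nu/\|\nu\|$ on $\Sigma$. For $\xi,\xi'\in\mathcal T$,

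$$\langle d\nu(\xi),p\rangle=-\langle\nu,\xi\rangle=0,\qquad\langle d\nu(\xi),\xi'\rangle=\nabla_p^2W(\xi,\xi'),\tag{11}$$

and likewise at every point of $\Sigma$. Since $\nu^\perp=\mathcal T\oplus\mathbb Rp$, the rank of $d\mathbf n$ equals the rank of the restricted Hessian. By analyticity, its maximum $r_0\le r$ on $\Sigma$ is attained on a dense open set.

Take $p^\circ$ in that set. By the constant rank theorem, the image of a neighborhood of $p^\circ$ is an $r_0$-dimensional submanifold $Y$ of the sphere, and the fiber through $p^\circ$ has dimension $m-2-r_0$. By Eq. 11, each point of this fiber is orthogonal to

$$\mathcal N^\circ=\mathbb R\,\mathbf n(p^\circ)\oplus T_{\mathbf n(p^\circ)}Y.$$

The convex set $(\mathcal N^\circ)^\perp\cap\Delta^\circ$ also has dimension $m-2-r_0$, so the fiber contains a relatively open part of it. By analytic continuation, $W$ and $\mathbf n$ are constant on the whole set.

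Let $p^\circ\to p$, and pass to a subsequence along which $\mathcal N^\circ$ converges to a subspace $\mathcal N$. Each point of $\mathcal N^\perp\cap\Delta^\circ$ is a limit of points of $(\mathcal N^\circ)^\perp\cap\Delta^\circ$, by projection and renormalization. Hence $W$ and $\mathbf n$ are constant on $\mathcal N^\perp\cap\Delta^\circ$.

**Step 2: Keep the optimal ratios fixed up to scale.** Apply Step 1 on $2m$ actions, with reference $(p/2,p/2)$ and values $(x,x+t\mathbf 1)$ for $t>0$. Call the resulting subspace $\mathcal N_t$. On $\mathcal N_t^\perp\cap\Delta^\circ$, the vector with entries $(\nu_{m+i}-\nu_i)/t$ has constant direction. Lemma 2(b) gives

$$u_i\le\frac{\nu_{m+i}-\nu_i}t\le u_{m+i}.$$

Let $t\downarrow0$ along a subsequence on which $\mathcal N_t$ converges. In the limit $u_i=u_{m+i}$, so these quotients converge to $u_i$. As in Step 1, $W$ and the direction of $u$ are constant on the limiting set.

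Restrict to references of the form $(p'/2,p'/2)$. This gives a subspace $\mathcal N\subset\mathbb R^m$, orthogonal to $p$ and of dimension at most $r+1$. For $p'\in\mathcal N^\perp\cap\Delta^\circ$, the soft value is $w:=W(p,x)$ and the maximizer is $p'u/\langle p',u\rangle$, where $u$ is the optimal ratio at $p$.

**Step 3: The boundary.** Let $\bar p\perp\mathcal N$ be any probability vector, and put $p_t=(1-t)\bar p+tp$. For $t\in(0,1]$, we have $W(p_t,x)=w$. As $t\downarrow0$, the maximizers $\pi_t$ converge to $\bar\pi=\bar pu/\langle\bar p,u\rangle$, which has the same support as $\bar p$.

Merge all actions outside this support into one action inside it. By (R2) and continuity on the smaller open simplex, $\Omega(\bar\pi;\bar p)\le\liminf\Omega(\pi_t;p_t)$. Hence $W(\bar p,x)\ge w$.

Conversely, apply the kernel that keeps its input with probability $1-t$ and otherwise resamples from $p$. For every $\pi$ with the same support as $\bar p$, (R2) gives

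$$w\ge(1-t)\langle\pi,x\rangle+t\langle p,x\rangle-\Omega(\pi;\bar p).$$

Let $t\downarrow0$ and maximize over $\pi$ to get $w\ge W(\bar p,x)$. ∎

**The method.** A *certificate* is a finite set $X\subset\mathbb R$ with functions $\varphi^1,\dots,\varphi^{r+1}:X\to(0,\infty)$, such that every law on $X$ under which all $\varphi^j$ have mean one has soft value zero.

Let $c(s)$ range over certificates and $b(s,a)$ over the reals. An edge *passes* if $b(s,a)\in X$ and $q^j(a|s)/p_s(a)=\varphi^j(b(s,a))$ for all $j$. The loss is the Bradley–Terry loss of the sums of $b$, plus the number of logged edges that fail. The decoder returns the maximizer for $W(p_s,b(s,\cdot))$.

Take $b=A^*$, and apply Lemma 4 at each node to the law of $A^*(s,\cdot)$ on its distinct values. If $z^1,\dots,z^{r+1}$ span $\mathcal N$, then $\varphi^j=1+\epsilon z^j$ is a certificate for small $\epsilon>0$. The heads $p_s\varphi^j(A^*)$ are normalized because $\mathcal N$ is orthogonal to that law. If $A^*(s,\cdot)$ is constant, it is zero, and we use $X=\{0\}$ and $\varphi^j=1$.

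This model passes everywhere and has the true margins, so it attains the smallest possible loss on each pair. Every universally optimal model must then do the same. For such a model, normalization of the heads gives $W(p_s,b(s,\cdot))=0$. Lemma 1 gives $b=A^*$, so the method is exact. ∎

### B.5 Proof of Theorem 4

Suppose that Eq. 5 holds. Strict monotonicity shows that, for vectors $A$ with entries in $\mathcal X$, $W(p,A)=0$ if and only if $\mathbb E_p\ell(A)=0$. The single function $1+\epsilon\ell$ is then a certificate on each finite subset of $\mathcal X$ for small $\epsilon>0$, so $k(\Omega)=1$. Convex duality gives the formula for $\Omega$.

Conversely, suppose that $k(\Omega)=1$. Theorem 3(i) gives $r=0$.

**Step 1: A sign rule.** Call a finite set $X\subset\mathbb R$ with $|X|\ge2$ *balanced* if some full-support law on it has soft value zero. Let $\nu_X$ be the vector $\nu$ at such a law. By Lemma 2(b), it is strictly increasing on $X$, and it takes both signs because its mean is zero.

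The subspace of Lemma 4 has dimension at most one and must contain $\nu_X$. Hence every law on $X$ with $\mathbb E\nu_X=0$ has soft value zero. If a law has $\mathbb E\nu_X>0$, mix it with the point mass at $\min X$ until this mean vanishes. Lemma 2(c) shows that the original soft value was positive. The negative case is symmetric. Thus $W$ and $\mathbb E\nu_X$ have the same sign for every law on $X$.

**Step 2: Gluing.** Let $X$ be balanced, and let $X'\supset X$ be finite with the same maximum. A full-support law on $X'$ concentrated near the maximum has positive mean, and hence positive soft value. One with mass $1-t$ on $\min X'$ is dominated by $(1-t)\delta_{\min X}+t\delta_{\max X}$, whose soft value is negative for small $t$. By continuity, $X'$ is balanced.

It follows that finite unions of balanced sets are balanced. The union $\mathcal X$ of all balanced sets is an interval, unbounded below and containing zero.

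For balanced $X\subset X'$, the sign rule makes $\nu_{X'}|_X$ a positive multiple of $\nu_X$. Normalizing by $\ell(-1)=-1$ therefore defines one strictly increasing function $\ell$ on $\mathcal X$, with $\ell(0)=0$. Lemma 2(b) supplies a subgradient at each point of each balanced set, so $\ell$ is convex. For nonconstant $x$, the entries of $x-W(p,x)\mathbf 1$ form a balanced set. This proves Eq. 5.

**Step 3: Smoothness.** Move one point of a balanced set. Since $\nabla_pW\ne0$, the implicit function theorem gives a law that depends analytically on this point and keeps $W=0$. Ratios of entries of $\nu$ then depend analytically on it as well. Comparing with a fixed nonzero point of the set shows that $\mathcal X$ is open and $\ell$ is analytic.

Differentiate Eq. 5 in $x$ and in $p$. With $A=x-W\mathbf 1$,

$$u=\frac{\ell'(A)}{\mathbb E_p\ell'(A)},\qquad\nu=\frac{\ell(A)}{\mathbb E_p\ell'(A)}.\tag{12}$$

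This completes (i).

**Step 4: Reverse KL.** If $\Omega$ is jointly convex, the Hessian of $W$ in $p$ is semidefinite and vanishes on $\mathcal T$, so $\mathcal T$ lies in its kernel. The gradient is then constant on $\{p:\mathbb E_p\ell(A)=0\}$. By Eq. 12, so is $\mathbb E_p\ell'(A)$. Hence $\ell'(A)\in\mathrm{span}\{\mathbf 1,\ell(A)\}$.

If instead the decoder returns the head, then $\bar v^1=u$ in Lemma 3. Hence $\nu\in\mathrm{span}\{\mathbf 1,u\}$. Since $\nu$ is nonconstant, Eq. 12 gives the same conclusion.

In either case, $\ell'=a\ell+a'$ on each balanced set. The constants agree across sets because unions of balanced sets are balanced. Convexity gives $a\ge0$. If $a=0$, the maximizer would be $p$ for every $x$, contradicting the first-order condition. Thus $\ell(z)\propto e^{az}-1$, so $W=a^{-1}\log\mathbb E_pe^{ax}$ and $\Omega=\mathrm{KL}/a$. ∎

### B.6 Proof of Corollary 1

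**Assumptions.** The quantity $1-Z_\alpha$ is a smooth $f$-divergence. Every regularizer in Table 1 is an increasing function of $f$-divergences, so (R2) holds. All rows except the second are jointly convex, and their Hessians in $\pi$ are positive definite. In the second row, the Hessian of the concave power mean $Z_\alpha^{1/\alpha}$ vanishes only in the radial direction, which is not tangent to the simplex. So (R1) holds throughout.

Apart from the general $f$-divergences, all the listed regularizers are analytic, extend continuously in $\pi$ to the closed simplex, and have inward derivative $-\infty$ on its boundary. They are therefore regular.

**The first, second and fourth rows.** DPO and Sec. 4.1 give $k=1$, and hence $r=0$, for the first two rows. Sec. 4.2 gives $k\le2$ for the Rényi divergence. Its gradient diverges as a power at the boundary, so it is not a multiple of KL. Theorem 4(ii) gives $k=2$, and Theorem 3 gives $r=1$.

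**A formula for the Hessian.** For the remaining rows we use the second-order envelope identity

$$-\nabla_p^2W(\xi,\xi)=\min_{\zeta\perp\mathbf 1}\nabla^2\Omega[(\zeta,\xi)],\qquad\nabla^2D_f[(\zeta,\xi)]=\sum_a\frac{f''(u_a)}{p_a}(\zeta_a-u_a\xi_a)^2,\tag{13}$$

where $\nabla^2\Omega$ is the joint Hessian in $(\pi,p)$.

**Smooth $f$-divergences.** Here $\nu=h(u)-I$, and Eq. 13 shows that the kernel is $\{\mathbf 1,u\}^\perp$. Thus $r\le1$, and $r=0$ forces $u\in\mathrm{span}\{\mathbf 1,h(u)\}$ at every interior pair.

Every finite set of ratios with points on both sides of one occurs for some $(\pi,p)$, with $x=f'(u)$. So $r=0$ forces $h$ to be affine. Since $h'=uf''$, this means that $D_f$ is a multiple of KL. For every other $f$, Theorem 3(i) gives $k\ge2$. Eq. 4, with $K$ as a free output, gives $k\le2$.

**The hierarchy.** In the fifth row, the joint Hessian is a sum of nonnegative terms. It vanishes exactly when $\zeta=u\xi$ and $\langle u^{\alpha_j},\xi\rangle=0$ for all $j$. The kernel of $\nabla_p^2W$ is therefore $\mathcal V^\perp$, where

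$$\mathcal V=\mathrm{span}\{\mathbf 1,u,u^{\alpha_1},\dots,u^{\alpha_d}\}.$$

Also, $\nu$ equals $u+\sum_j(1-Z_{\alpha_j})(1-\alpha_j)u^{\alpha_j}$ up to a constant, so $\nu\in\mathcal V$. The kernel thus lies in $\mathcal T$, and the restricted rank is $\dim\mathcal V-2\le d$. Equality holds when $u$ has at least $d+2$ distinct entries, because generalized Vandermonde matrices are nonsingular. Theorem 3 gives $k=d+1$.

In the last row, a kernel vector is orthogonal to $u^\alpha$ for all $\alpha\in[1/3,2/3]$. It is therefore zero when the $m$ entries of $u$ are distinct. The restricted rank is then $m-2$, which is unbounded, and Theorem 3(i) gives $k=\infty$. ∎
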